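\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\ph}{\mathsf{e}}

\begin{document}

\title{The Limits of One-Round Differentially Private Truth Discovery\\ for Crowd Sensing Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A crowd sensing server collects measurements of $N$ objects from $S$ users whose accuracy is unequal and unknown. Truth discovery recognizes the accurate users by their agreement, and local differential privacy obscures that agreement. Li et al.\ proposed to reconcile the two with a single randomized message from each user. We determine the best accuracy that any such protocol can reach. For Gaussian errors, a privacy budget $\eps\le1$ per measurement and a wide public range for the true values, we give an explicit formula for the optimal error. It holds for an arbitrary distribution of user noise levels and is tight up to polylogarithmic factors in the number of users. One mechanism attains it without knowing the distribution, and its server runs in nearly linear time. The formula shows that weighting does not help when $N\eps^2\le1$, and that for small $\eps$ about $8\eps^{-2}\ln(1/\alpha)$ objects are needed to make full use of a fraction $\alpha$ of accurate users. Rare experts become usable exactly at the Ingster--Donoho--Jin boundary of sparse signal detection. A second round of communication can reduce the error by an arbitrarily large power of $S$.
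\end{abstract}

\section{Introduction}

Crowd sensing replaces a few calibrated instruments by many uncalibrated ones. Phones and wearable devices measure the same hallways, roads or air samples, and a server combines their readings. Since the devices differ widely, a small group of accurate users may hold far more information than the rest of the crowd.

\emph{Truth discovery} methods such as CRH \cite{crh} try to extract this information without being told who the accurate users are. They give large weights to users who agree with a consensus, and recompute the consensus from the weights. Without privacy, the goal is attainable. For Gaussian errors, two objects already allow rates comparable to those of a server that knows all the variances \cite{cv}.

\textbf{Privacy Concerns}. Sensor readings can disclose a person's location, habits or health. Li et al.\ \cite{li} therefore let each user randomize the readings locally and send one message, with no coordination. Their thesis is that the server can still learn useful weights, and that weighting keeps the loss of accuracy small. Their utility theorem applies only above an error threshold that does not decrease with $S$, and it assumes exponentially distributed variances. It leaves the underlying question open: \emph{how much of the benefit of truth discovery survives local privacy, and which mechanism retains it?}

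The obstacle is that nobody can judge a user alone. The user sees exact readings but has nothing to compare them with. The server can compare users, but sees only randomized messages.

\textbf{Proposed Mechanism}. We let each user spend most of the readings on choosing a private \emph{label} from a public random codebook. Users with similar readings tend to choose the same labels. The server counts the labels and weights each user by the excess popularity of that user's label. The remaining readings are reported as noisy phases, which the server averages with these weights.

The analysis is governed by one explicit function $\varphi_N$, with $\alpha^2\le\varphi_N(\alpha)\le\alpha$. For small $\eps$ it is
\[
\varphi_N(\alpha)=\min_{0\le\lambda\le1}\alpha^{1+\lambda}\exp\Big((1+O(\eps^2))\,\lambda(1+\lambda)\frac{N\eps^2}{8}\Big).
\]
We show that $\alpha S$ accurate users hidden in the crowd are worth $\varphi_N(\alpha)S$ accurate users whose identities are known. If $G(t)$ is the fraction of users with standard deviation at most $t$, the optimal error is
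\begin{equation}\label{eq:informal}
\inf\Big\{\frac{t}{\sqrt{\eps^2S\,\varphi_N(G(t))}}\ :\ \eps^2S\,\varphi_N(G(t))\ge1\Big\},
\end{equation}
up to polylogarithmic factors in $S$.

\textbf{Contributions}. The paper proves the following.
\begin{itemize}
\item A purely $\eps$-private one-round mechanism attains (\ref{eq:informal}) for every $G$, without knowing $G$ (Theorems \ref{thm:utility} and \ref{thm:privacy}).
\item When the public range of the true values is wide, no one-round protocol does better. This holds for each individual $G$, even if the protocol is designed for that $G$ and is allowed a polynomially small $\delta$ (Theorem \ref{thm:tradeoff}).
\item For a crowd with rare experts we obtain the exact error exponent and a sharp threshold on $N$ (Corollary \ref{cor:phase}). Two rounds can exploit these experts with $O(\eps^{-1}\ln S)$ objects, where one round needs order $\eps^{-2}\ln S$ (Proposition \ref{prop:two}).
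\end{itemize}

Section \ref{sec:problem} sets up the model and Section \ref{sec:method} describes the mechanism. Section \ref{sec:analysis} proves the upper and lower bounds, and Section \ref{sec:cases} evaluates them on specific crowds. Earlier work is reviewed in Section \ref{sec:related}, and Section \ref{sec:conclusion} closes the paper.

\section{Problem Definition}\label{sec:problem}

The parties are an untrusted \emph{server} and $S$ \emph{users}. There are $N$ objects, whose true values $\theta=(\theta_1,\dots,\theta_N)$ lie in a public range that we normalize to $[0,1]^N$. User $s$ holds the readings
\[
x^s_n=\theta_n+\sigma_sg^s_n,\qquad n=1,\dots,N.
\]
The $g_n^s$ are standard normal, the noise levels $\sigma_s$ are drawn from a distribution $G$ on $(0,\infty)$, and all these variables are independent. We write $G(t)=\Pr\{\sigma_s\le t\}$. No party knows $\sigma_s$, including user $s$. The model of \cite{li} is the case in which $\sigma_s^2$ is exponential.

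As in \cite{li}, the protected unit is one reading. We use the formulation that Sun et al.\ \cite{sun} call cell local differential privacy, which also covers mechanisms that process the readings jointly.

\begin{definition}[$(\eps,\delta)$-Privacy]
A mechanism $\mathcal M$ on $\mathbb R^N$ is $(\eps,\delta)$-private if
$\Pr\{\mathcal M(x)\in\mathbb S\}\le e^\eps\Pr\{\mathcal M(x')\in\mathbb S\}+\delta$
for every event $\mathbb S$ and all $x,x'$ that differ in one entry. It is $\eps$-private if this holds with $\delta=0$.
\end{definition}

\emph{Problem Definition}. In a \emph{one-round protocol}, the server publishes a random seed that is independent of the data. Each user $s$ sends one message $\mathcal M_s(x^s)$, with values in a standard Borel space. The mechanism $\mathcal M_s$ may depend on the seed, and must be $(\eps,\delta)$-private for every seed. The server then outputs $\hat\theta$. We want to determine the least possible mean absolute error
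\[
\Err(G)=\inf_{\text{protocols}}\ \sup_{\theta\in[0,1]^N}\ \E\,\frac1N\sum_{n=1}^N|\hat\theta_n-\theta_n|,
\]
where the protocol may depend on $G$. We also want to attain it with a protocol that does not.

Throughout, $0<\eps\le1$ and $S$ exceeds a sufficiently large absolute constant. The letters $c,C$ denote positive absolute constants that may change from line to line.

\section{Methodology}\label{sec:method}

We first explain how the server aggregates once it has weights, and then how it obtains them. Fix a target resolution $\tau\in(0,1]$. Let $\ell_j=2^{-j}S$, let $J$ be the first index with $\ell_J\le\tau$, and put
\[
\Lambda=\lceil\ln(SN/\tau)\rceil,\qquad B=1+4(J+1)/\eps,\qquad \ph(x)=\exp(2\pi\sqrt{-1}\,x).
\]
Then $J\le C\Lambda$ and $B\le C\Lambda/\eps$. If $\eps^2S<\Lambda^{10}$, the protocol collects nothing and outputs $1/2$ for every object. We describe the other case.

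\subsection{Truth Discovery}

A \emph{group} is a set of users together with a set $P$ of objects. Each user in the group sends a label $z_s$ computed from readings outside $P$. For each $n\in P$ and $0\le j\le J$, the user also sends an unbiased report $y^s_{n,j}$ of the phase $\ph(x_n^s/\ell_j)$. To form it, each of the real and imaginary parts $a\in[-1,1]$ is independently replaced by $\pm B$ with probability $(1\pm a/B)/2$.

\smallskip\noindent\textsf{\textbf{Aggregation}}. Given weights $w_s\ge0$ that are functions of the labels, the server computes, within each group,
\begin{equation}\label{eq:agg}
Y_{n,j}=\sum_sw_sy^s_{n,j},\qquad V=\sum_sw_s^2,\qquad R=4B\sqrt{\Lambda V}.
\end{equation}
The direction of $Y_{n,j}$ estimates $\theta_n$ modulo $\ell_j$, and $R$ bounds the noise in $Y_{n,j}$. Algorithm \ref{alg:agg} reads the phases from coarse to fine. It attaches a confidence radius to each candidate, so that different groups can be compared.

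\begin{algorithm}[htb]
\caption{\bf Truth Discovery from Phases}\label{alg:agg}
\textbf{Input:} An object $n$, and the reports and weights of all groups.\\
\textbf{Output:} An estimate $\hat\theta_n$.
\begin{algorithmic}[1]
\STATE Record the candidate $1/2$ with radius $1/2$.
\FOR{each group with $n\in P$ and $V>0$}
\STATE Set $\vartheta\leftarrow1/2$ and $j\leftarrow0$.
\WHILE{$j\le J$ and $|Y_{n,j}|\ge2R$}
\STATE Replace $\vartheta$ by the nearest real $\vartheta'$ with $\ph(\vartheta'/\ell_j)=Y_{n,j}/|Y_{n,j}|$.
\STATE Record the candidate $\vartheta$ with radius $\ell_jR/(4|Y_{n,j}|)$, and set $j\leftarrow j+1$.
\ENDWHILE
\ENDFOR
\RETURN the candidate of least radius, clipped to $[0,1]$.
\end{algorithmic}
\end{algorithm}

\subsection{Proposed Mechanism}

Split the objects into at most $\Lambda$ blocks $P$, each of size at most $\lceil N/\Lambda\rceil$. For each block, fix a set $H$ of
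\[
h=\min\big\{N-\lceil N/\Lambda\rceil,\ \lceil20\eps^{-2}\ln S\rceil\big\}
\]
objects outside it. Note that $h\eps^2\le21\ln S\le21\Lambda$, and that $h\ge1$ unless $N=1$.

Each block gets one \emph{plain group}, in which the labels are constant and all weights are $1$. If $N\ge2$, it also gets one \emph{coded group} for each pair
\[
t\in\{\ell_0,\dots,\ell_J\},\qquad \alpha\in\{1,\tfrac12,\tfrac14,\dots\}\cap[1/S,1].
\]
This group acts on the guess that a fraction $\alpha$ of the users has noise level at most $t$. There are at most $C\Lambda^3$ groups. We divide the users evenly among them, ignoring the remainder, so that each group has $S'\ge cS/\Lambda^3$ users.

\smallskip\noindent\textsf{\textbf{Labels}}. A coded group uses an arc length $p$ and a threshold $k$. Lemma \ref{lem:tune} supplies them as functions of $(\alpha,h,\eps)$. For points $u,a$ of the torus $(\mathbb R/\mathbb Z)^H$, define
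\[
K_a(u)=\#\{n\in H: u_n-a_n\in[0,p)\bmod1\},\qquad v_a(u)=\min\{1,e^{\eps(K_a(u)-k)}\}.
\]
If one of $u,a$ is fixed and the other is uniform, then $K_a(u)$ has the law of $K\sim\mathrm{Bin}(h,p)$. Set
\begin{equation}\label{eq:params}
b=\E\min\{1,e^{\eps(K-k)}\},\qquad \omega=\Pr\{k\le K\le k+2/\eps\},\qquad M=\lceil h\Lambda^2/\omega\rceil.
\end{equation}
A codebook $a_1,\dots,a_M$ is \emph{admissible} if $\sum_iv_{a_i}(u)\le3Mb$ for all $u$. The seed contains, for each coded group, a uniformly random codebook conditioned on being admissible. User $s$ computes $u^s=(x_n^s/(\Lambda t)\bmod1)_{n\in H}$ and draws a label with
\begin{equation}\label{eq:label}
\Pr\{z_s=i\mid x^s\}=\frac{v_{a_i}(u^s)}{6Mb},\qquad i=1,\dots,M.
\end{equation}
With the remaining probability, which is at least $1/2$, the label is blank.

\smallskip\noindent\textsf{\textbf{Weight Estimation}}. If all $u^s$ were uniform, each label $i$ would be chosen by $\mu=S'/(6M)$ users on average. Let $D_i$ be the number who do choose it, and call $i$ \emph{heavy} if $\sqrt{D_i}\ge\sqrt\mu+\Lambda$. The weights are
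\begin{equation}\label{eq:weights}
w_s=1-\mu/D_{z_s}\quad\text{if $z_s$ is heavy},\qquad w_s=0\quad\text{otherwise}.
\end{equation}
The blank label is never heavy.

\emph{Example: Suppose that a few users have noise level $t$ and the others are far noisier. The noisy users spread evenly over the labels. The accurate users have almost the same $u^s$, so they favor the same codewords. If a label attracts $3\mu$ users, about two thirds of them are accurate, and each receives weight $2/3$.}

\begin{algorithm}[htb]
\caption{\bf One-Round Private Truth Discovery}\label{alg:main}
\textbf{Input:} $N$ objects, $S$ users, a budget $\eps$ and a resolution $\tau$.\\
\textbf{Output:} Estimates $\hat\theta_1,\dots,\hat\theta_N$.
\begin{algorithmic}[1]
\STATE The server publishes the groups and the codebooks.
\STATE Each user sends the phase reports and, in a coded group, a label drawn from (\ref{eq:label}).
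\STATE The server counts the labels of each coded group and applies (\ref{eq:weights}).
\RETURN the output of Algorithm \ref{alg:agg} for every object.
\end{algorithmic}
\end{algorithm}

Two features of the design are important. First, the denominator in (\ref{eq:label}) does not depend on the data. The usual normalization of the exponential mechanism would cost a factor of two in $\eps$, which here changes the exponent of $S$ in the error. Second, labels and phases use different readings, so weighting by label does not bias the phases.

\section{Theoretical Analysis}\label{sec:analysis}

We begin with the quantities that appear in both the upper and the lower bound.

\begin{definition}[Effective Fraction and Benchmark Error]
For $\lambda,p,\alpha\in[0,1]$, let
\begin{gather*}
\Gamma(\lambda,p)=\ln\frac{1-p+pe^{(1+\lambda)\eps}}{(1-p+pe^\eps)^{1+\lambda}},\qquad \Gamma(\lambda)=\max_{p}\Gamma(\lambda,p),\\
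\varphi_N(\alpha)=\min_{0\le\lambda\le1}\alpha^{1+\lambda}e^{N\Gamma(\lambda)}.
\end{gather*}
For $m>0$, with the convention $\inf\emptyset=\infty$, let
\[
\Delta_G(m)=\min\Big\{1,\ \inf\Big\{\frac{t}{\sqrt{m\,\varphi_N(G(t))}}:\ t>0,\ m\,\varphi_N(G(t))\ge1\Big\}\Big\}.
\]
\end{definition}

\begin{lemma}\label{lem:gamma}
For $\lambda\in[0,1]$, the maximum defining $\Gamma(\lambda)$ is attained in $[1/9,1/2]$, and
\[
\frac{\lambda\eps^2}{20}\le\frac{\lambda(1+\lambda)\eps^2}{8\cosh^2\eps}\le\Gamma(\lambda)\le\frac{\lambda(1+\lambda)\eps^2}{8}.
\]
If a random variable $U$ takes values in $[a,e^\eps a]$ with $a\ge0$, then $\E U^{1+\lambda}\le e^{\Gamma(\lambda)}(\E U)^{1+\lambda}$.
\end{lemma}

The proof is in Appendix \ref{app:gamma}. It follows that $\alpha^2\le\varphi_N(\alpha)\le\alpha$. Also, $\varphi_N$ is nondecreasing and $\varphi_N(\alpha/2)\ge\varphi_N(\alpha)/4$.

\subsection{Utility Analysis}

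\begin{theorem}\label{thm:utility}
For every $G$ and every $\theta\in[0,1]^N$, with probability at least $1-e^{-\Lambda}$, Algorithm \ref{alg:main} satisfies
\[
\max_n|\hat\theta_n-\theta_n|\le\max\big\{\tau,\ \Delta_G(\eps^2S/\Lambda^{10})\big\}.
\]
\end{theorem}

The proof rests on four lemmas. The first says what the aggregation step needs from the weights. A group has \emph{strength $A$ at scale $T$} if $V>0$ and
\[
\sum_sw_s\Pr\{\sigma_s\le T\mid z_s\}\ge A\sqrt V,
\]
where the probability is also conditional on the seed.

\begin{lemma}\label{lem:agg}
Run Algorithm \ref{alg:agg} with at most $\Lambda^4$ groups. With probability at least $1-e^{-2\Lambda}$, every candidate is within its radius of the true value. On the same event, a group of strength $A\ge\Lambda^2/\eps$ at a scale $T\in[\ell_J,\ell_0]$ produces, for each $n\in P$, a candidate of radius at most $C\Lambda^{3/2}T/(\eps A)$.
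\end{lemma}

\begin{proof}
Condition on the seed and all labels. The users remain independent and the weights are fixed. For $n\in P$, the variable $g_n^s$ is independent of $(\sigma_s,z_s)$. Hence $Y_{n,j}$ has mean $A_j\,\ph(\theta_n/\ell_j)$, where
\[
A_j=\sum_sw_s\,\E\big[e^{-2\pi^2\sigma_s^2/\ell_j^2}\mid z_s\big]\ge0.
\]
Apply Hoeffding's inequality to the real and imaginary parts. It shows that $Y_{n,j}$ is within $R$ of its mean except with probability $4e^{-4\Lambda}$. Since $N\le e^\Lambda$, this holds for all groups and all $n,j$ except with probability $e^{-2\Lambda}$.

On this event, suppose that $|Y_{n,j}|\ge2R$. The angle between $Y_{n,j}$ and $\ph(\theta_n/\ell_j)$ is at most $\arcsin(R/|Y_{n,j}|)$. So the equation for $\vartheta'$ has a solution within $\min\{\ell_j/12,\ \ell_jR/(4|Y_{n,j}|)\}$ of $\theta_n$. By induction, the previous $\vartheta$ is within $\ell_j/6$ of $\theta_n$. Solutions are spaced $\ell_j$ apart, so the algorithm selects this one. This proves the first claim.

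For the second, every $j$ with $\ell_j\ge T$ has $A_j\ge e^{-2\pi^2}A\sqrt V\ge3R$, and so $|Y_{n,j}|\ge2A_j/3\ge2R$. The loop therefore reaches the last such $j$, for which $\ell_j\le2T$. The radius there is at most $CTR/(A\sqrt V)\le C\Lambda^{3/2}T/(\eps A)$.
\end{proof}

The next lemma chooses the parameters of a coded group. It is a large-deviation calculation for the binomial distribution, given in Appendix \ref{app:tune}.

\begin{lemma}\label{lem:tune}
Let $N\ge2$ and $1/S\le\alpha\le1$. There are $p\in[1/9,1/2]$ and $k\in\mathbb R$ for which the quantities in (\ref{eq:params}) satisfy
\[
\eps|k-hp|\le C\Lambda,\qquad S^{-C}\le\omega\le b,\qquad \omega\min\{\alpha/b,(\alpha/b)^2\}\ge c\,\varphi_N(\alpha)/\sqrt\Lambda.
\]
\end{lemma}

In particular, $\ln M\le C\Lambda$ and $h\Lambda^2\le M\omega\le42\Lambda^3/\eps^2$.

\begin{lemma}\label{lem:adm}
A uniformly random codebook is admissible with probability at least $1-e^{-\Lambda^2/4}$.
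\end{lemma}

\begin{proof}
Move each coordinate $u_n$ backwards on the circle until it equals the $n$-th coordinate of some codeword. It leaves no arc in doing so, and hence no $v_{a_i}(u)$ decreases. It is thus enough to check the $M^h$ points obtained by selecting one codeword for each coordinate.

Fix one selection and condition on the selected codewords. They contribute at most $h\le Mb$ to the sum. The other terms are independent, lie in $[0,1]$ and have mean $b$. By Chernoff's bound, their sum exceeds $2Mb$ with probability at most $e^{-Mb/3}\le e^{-h\Lambda^2/3}$. A union bound finishes the proof, since $\ln M\le C\Lambda$.
\end{proof}

The last lemma shows that counting labels finds the accurate users, whatever the rest of the crowd looks like.

\begin{lemma}\label{lem:weights}
Let $(t,\alpha)$ be a pair from the grid with $\alpha\le G(t)$ and $\eps^2S\varphi_N(\alpha)\ge\Lambda^9$, and fix a block. With probability at least $1-e^{-2\Lambda}$, either its plain group or its coded group for $(t,\alpha)$ has strength $A$ at scale $T=\Lambda^{3/2}t$, where $A^2=cS\varphi_N(\alpha)/\Lambda^{7/2}$.
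\end{lemma}

\begin{proof}
Write $\varphi=\varphi_N(\alpha)$. It suffices to obtain squared strength $cS'\varphi/\sqrt\Lambda$. The plain group always has squared strength $S'G(T)^2$. This settles $N=1$, where $\varphi\le e^{1/4}\alpha^2$. Assume $N\ge2$.

\emph{Step 1: many codewords attract accurate users.} Call a fixed codeword $a$ \emph{good} if $\E[v_a(u^s)\mid\sigma_s\le t]\ge c_0$, for an absolute constant $c_0$ chosen below. Let $\bar u=(\theta_n/(\Lambda t)\bmod1)_{n\in H}$. Fix $\sigma_s\le t$ and let $a$ be uniform. Denote by $I_n$ and $I_n'$ the indicators counted by $\bar K=K_a(\bar u)$ and by $K_a(u^s)$. The pairs $(I_n,I'_n)$ are independent over $n$, both entries have mean $p$, and
\[
\eta:=\Pr\{I_n=1,I'_n=0\}=\Pr\{I_n=0,I'_n=1\}\le\frac{\sigma_s\E|g_n^s|}{\Lambda t}\le\frac1\Lambda.
\]
Given all the $I_n$, the difference $K_a(u^s)-\bar K$ has mean $-\eta(\bar K-hp)/(p(1-p))$ and variance at most $9h\eta$.

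Let $W$ be the event $k\le\bar K\le k+2/\eps$. It depends only on $a$ and has probability $\omega$. On $W$ we have $\eps|\bar K-hp|\le C\Lambda$. Together with $h\eps^2\le21\Lambda$, this gives $\E[\eps|K_a(u^s)-\bar K|\mid W]\le C$. On $W$ we also have $v_a(u^s)\ge e^{-\eps|K_a(u^s)-\bar K|}$. Jensen's inequality now gives $\E[v_a(u^s)\mid W]\ge2c_0$ for a suitable $c_0$.

Average over $\sigma_s\le t$ and use $v_a\le1$. It follows that a uniform codeword is good with probability at least $c_0\omega$. By Chernoff's bound, at least $c_0M\omega/2$ codewords are good except with probability $e^{-c\Lambda^2}$. By Lemma \ref{lem:adm}, conditioning on admissibility at most doubles this probability. Fix an admissible codebook with that many good codewords.

\emph{Step 2: noisy users spread evenly.} If $\sigma_s>T$, then $u_n^s$ is a wrapped normal variable with variance parameter above $\Lambda$. By its Fourier series, its density is within $3e^{-2\pi^2\Lambda}$ of $1$. So the density of $u^s$ is within $1/S$ of $1$. Put
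\[
\nu_i=S'\Pr\{z_s=i\},\qquad \nu_i^T=S'\Pr\{z_s=i,\ \sigma_s\le T\}.
\]
Every $v_a$ has average $b$ over the torus, and therefore
\begin{equation}\label{eq:base}
\big|\nu_i-\nu_i^T-\mu(1-G(T))\big|\le\mu/S.
\end{equation}
Let $\rho=\alpha/b$. If $G(T)\ge c_0\rho/4$, the plain group suffices, because $\rho^2\ge c\varphi/\sqrt\Lambda$ by Lemma \ref{lem:tune}. So assume $G(T)<c_0\rho/4$.

A good codeword has $\nu^T_i\ge c_0\rho\mu$. Since $1/S\le\alpha\le G(T)$, Eq.\ (\ref{eq:base}) gives $\nu_i\ge\mu(1+c_0\rho/2)$. Thus every good $i$ satisfies
\begin{equation}\label{eq:excess}
(\sqrt{\nu_i}-\sqrt\mu)^2\ge c\mu\min\{\rho,\rho^2\}\ge\frac{cS'\varphi}{M\omega\sqrt\Lambda}\ge\frac{c\,\eps^2S\varphi}{\Lambda^{13/2}}\ge4\Lambda^2.
\end{equation}

\emph{Step 3: the weights are justified.} For a binomial variable $D$ with mean $\nu$, Chernoff's bound gives $\Pr\{|\sqrt D-\sqrt\nu|\ge y\}\le2e^{-y^2}$. Hence $|\sqrt{D_i}-\sqrt{\nu_i}|\le\Lambda/2$ for all $i$, except with probability $2Me^{-\Lambda^2/4}$. Assume this event.

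If $i$ is heavy, then $\sqrt{\nu_i}-\sqrt\mu\ge(\sqrt{D_i}-\sqrt\mu)/2$ and $D_i/4\le\nu_i\le3D_i$. It follows that $\nu_i-\mu\ge(D_i-\mu)/4$. Moreover, $D_i-\mu\ge\Lambda^2$, and $\nu_i^T\ge\nu_i-\mu-1$ by (\ref{eq:base}). Consequently
\[
\Pr\{\sigma_s\le T\mid z_s=i\}=\frac{\nu_i^T}{\nu_i}\ge\frac1{15}\Big(1-\frac\mu{D_i}\Big).
\]
So the coded group has strength $\sqrt V/15$, provided $V>0$. By (\ref{eq:excess}), every good $i$ has $\sqrt{D_i}-\sqrt\mu\ge(\sqrt{\nu_i}-\sqrt\mu)/2\ge\Lambda$, and is heavy. Therefore
\[
V=\sum_{i\text{ heavy}}\frac{(D_i-\mu)^2}{D_i}\ge\sum_{i\text{ good}}(\sqrt{D_i}-\sqrt\mu)^2\ge\frac{cS'\varphi}{\sqrt\Lambda}.
\]
The failure probabilities in Steps 1 and 3 sum to at most $e^{-2\Lambda}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:utility}]
Let $m=\eps^2S/\Lambda^{10}$. We may assume $\Delta_G(m)<1$, which implies $m\ge1$. Since $G(t)\to0$ as $t\to0$, we have $\Delta_G(m)>0$. Choose $t_0$ such that $m_0:=m\varphi_N(G(t_0))\ge1$ and $t_0/\sqrt{m_0}\le2\Delta_G(m)$. In particular, $t_0\le2\sqrt m$ and $G(t_0)\ge1/m$.

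Let $t$ be the least $\ell_j\ge t_0$, and let $\alpha$ be the largest power of two not exceeding $G(t_0)$. Then $t\le\max\{2t_0,\tau\}$, $\alpha\ge1/S$ and $m\varphi_N(\alpha)\ge m_0/4$. Also, $T=\Lambda^{3/2}t$ lies in $[\ell_J,\ell_0]$.

Lemma \ref{lem:weights} gives each block a group of strength $A$ at scale $T$, with $\eps A\ge c\Lambda^{13/4}\sqrt{m_0}\ge\Lambda^2$. By Lemma \ref{lem:agg}, every object then has error at most
\[
\frac{C\Lambda^3t}{\Lambda^{13/4}\sqrt{m_0}}\le\frac{t}{4\sqrt{m_0}}\le\max\{\tau,\Delta_G(m)\}.
\]
The total failure probability is at most $(\Lambda+1)e^{-2\Lambda}\le e^{-\Lambda}$.
\end{proof}

\subsection{Privacy Analysis}

The privacy guarantee holds for all inputs and does not use the Gaussian model.

\begin{theorem}\label{thm:privacy}
For every seed, each user's mechanism in Algorithm \ref{alg:main} is $\eps$-private.
\end{theorem}

\begin{proof}
Given the readings, the label and all the reported signs are independent. A reading outside $P\cup H$ affects none of them. A reading in $P$ affects only $2(J+1)$ signs. Each has likelihood ratio at most $(B+1)/(B-1)\le e^{\eps/(2(J+1))}$.

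A reading in $H$ affects only the label. Changing it moves each $K_a$ by at most one, so the probability of each nonblank label changes by a factor of at most $e^\eps$. Let $q,q'\le1/2$ be the total probabilities of a nonblank label before and after the change. Then $|q-q'|\le(e^\eps-1)/2\le(e^\eps-1)(1-q')$, and so $1-q\le e^\eps(1-q')$. This covers the blank label.
\end{proof}

\subsection{Utility-Privacy Trade-off}

We now show that no one-round protocol improves on Theorem \ref{thm:utility}. For this, the public range must not already be a good estimate of $\theta$. Proposition \ref{prop:two} will show that such an estimate changes the answer.

\begin{assumption}[Prior Knowledge]\label{ass:range}
The public range is wide compared with the median noise level: $G(\sigma_0)\ge1/2$, where $\sigma_0=1/(N\ln(SN))$.
\end{assumption}

The assumption places no restriction on the shape of $G$. In unnormalized units, the width of the range enters the upper bound only through the logarithm $\Lambda$.

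\begin{theorem}[Utility-Privacy Trade-off]\label{thm:tradeoff}
Let $0\le\delta\le1/(S^2N^3)$ and let $G$ satisfy Assumption \ref{ass:range}. For every $\tau\in(0,1]$,
\[
\frac1{32}\,\Delta_G\big(\eps^2S\ln^3S\big)\ \le\ \Err(G)\ \le\ \Delta_G\big(\eps^2S/\Lambda^{10}\big)+2\tau .
\]
The upper bound is achieved by Algorithm \ref{alg:main}, which does not depend on $G$.
\end{theorem}

We need two lemmas. The first is a variant of known max-information bounds for independent inputs \cite{rrst,lcz}. We need its exact exponent, so we prove it in Appendix \ref{app:info}.

\begin{lemma}\label{lem:info}
Let $X\in\mathbb R^N$ have independent entries, and let $Z$ be the output of an $(\eps,\delta)$-private mechanism on $X$. Suppose $Z$ has conditional density $f(z\mid x)$ and marginal density $f(z)$. Then $L=f(Z\mid X)/f(Z)$ satisfies, for all $\alpha\in(0,1]$,
\[
\alpha\,\E\min\{1,\alpha L\}\le C\varphi_N(\alpha)+3N^3\delta.
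\]
\end{lemma}

Fix an $(\eps,\delta)$-private mechanism $\mathcal M$, and let $g$ be standard normal in $\mathbb R^N$. For $\sigma>0$, the law of $\mathcal M(\theta+\sigma g)$ has a density $f_\sigma(z\mid\theta)$ with respect to the law of $\mathcal M(g)$. We write $dz$ for the latter measure. Define
\[
q_t(z\mid\theta)=\int_{(0,t]}f_\sigma(z\mid\theta)\,dG(\sigma),\qquad q=q_\infty.
\]
Thus $q$ is the density of a user's message, and $q_t$ is the part contributed by noise levels up to $t$. The second lemma measures how well the rest of the crowd hides that part.

\begin{lemma}\label{lem:mask}
Under the hypotheses of Theorem \ref{thm:tradeoff}, let $\theta$ be uniform on $[0,1]^N$. For every $t>0$,
\[
\E_\theta\int\frac{q_t(z\mid\theta)^2}{q(z\mid\theta)}\,dz\le C\varphi_N(G(t))+\frac C{S^2}.
\]
\end{lemma}

\begin{proof}
Let $\alpha=G(t)$. Since $q_t\le q$, the left side is at most $\alpha$. This suffices if $\alpha=0$ or $\alpha\ge1/4$. Otherwise, the interval $(t,\sigma_0]$ has probability at least $1/4$.

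Let $\bar f_1$ and $\bar f_2$ be the conditional averages of $f_\sigma$ over $(0,t]$ and $(t,\sigma_0]$. Then $q_t=\alpha\bar f_1$ and $q\ge(\alpha\bar f_1+\bar f_2)/4$. Hence $q_t^2/q\le4\Psi(\alpha\bar f_1,\bar f_2)$, where $\Psi(x,y)=x^2/(x+y)$ is jointly convex. It is therefore enough to bound
\[
Q=\E_\theta\int\Psi\big(\alpha f_\sigma(z\mid\theta),f_{\sigma'}(z\mid\theta)\big)\,dz
\]
for fixed $\sigma<\sigma'\le\sigma_0$.

Lemma \ref{lem:info} does not apply yet, because the second density also depends on $\theta$. To remove this dependence, we split the additional noise into two equal halves. Let $\bar\sigma^2=(\sigma^2+\sigma'^2)/2$, and let $\gamma$ be the centered normal density on $\mathbb R^N$ with covariance $\frac12(\sigma'^2-\sigma^2)I$. Then
\[
f_{\sigma'}(z\mid\theta)=\int f_{\bar\sigma}(z\mid y)\gamma(\theta-y)\,dy,\qquad f_{\bar\sigma}(z\mid y)=\int f_\sigma(z\mid\theta)\gamma(\theta-y)\,d\theta.
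\]
The first identity and Jensen's inequality give
\[
Q\le\int_{[0,1]^N}\int_{\mathbb R^N}\gamma(\theta-y)\int\Psi\big(\alpha f_\sigma(z\mid\theta),f_{\bar\sigma}(z\mid y)\big)\,dz\,dy\,d\theta.
\]
The innermost integral is at most $\alpha\le1$. So the points $y\notin[-1/N,1+1/N]^N$ contribute at most $2Ne^{-1/(N\sigma_0)^2}\le S^{-2}$.

The remaining $y$ fill a volume of at most $e^2$. For each of them, extend the integral over $\theta$ to $\mathbb R^N$. By the second identity, the result is $\alpha\E[\alpha L/(1+\alpha L)]$. Here $L$ is the likelihood ratio of Lemma \ref{lem:info} for the product density $\gamma(\cdot-y)$ and the mechanism $x\mapsto\mathcal M(x+\sigma g)$. That mechanism is $(\eps,\delta)$-private, being a mixture of such mechanisms. Thus $Q\le e^2(C\varphi_N(\alpha)+3N^3\delta)+S^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tradeoff}]
The upper bound follows from Theorems \ref{thm:utility} and \ref{thm:privacy}, since the error never exceeds $1$ and $e^{-\Lambda}\le\tau$.

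For the lower bound, fix a protocol, a value of its seed and an object $n$. Put $m=\eps^2S\ln^3S$ and $\Delta=\Delta_G(m)$. Let $\theta$ be uniform on $[0,1]^N$, and obtain $\theta'$ by adding $\Delta/4$ to $\theta_n$. We compare one user's message under $\theta$ and $\theta'$, marking the densities under $\theta'$ with a prime.

Given $\sigma$, the two laws of the $n$-th reading have total variation distance $\eta\le\min\{1,\Delta/\sigma\}$. Write them as $(1-\eta)\mu_0+\eta\mu_1$ and $(1-\eta)\mu_0+\eta\mu_2$. Then $f'_\sigma-f_\sigma=\eta(f^{(2)}-f^{(1)})$, where $f^{(i)}$ is the message density when that reading is drawn from $\mu_i$. Pointwise,
\[
|f^{(i)}-f_\sigma|\le(e^\eps-1)f_\sigma+(f^{(i)}-e^\eps f_\sigma)_++(f_\sigma-e^\eps f^{(i)})_+ .
\]
By privacy, each of the last two terms has integral at most $\delta$. Now average over $\sigma$, using $e^\eps-1\le2\eps$ and $\min\{1,\Delta/\sigma\}=\int_\Delta^\infty\mathbf 1\{\sigma\le t\}\Delta t^{-2}dt$. We obtain
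\[
|q'-q|\le F+\xi,\qquad F=4\eps\int_\Delta^\infty q_t\,\frac{\Delta\,dt}{t^2},\qquad \xi\ge0,\quad\int\xi\,dz\le4\delta.
\]
Since $|q'-q|\le F+\min\{\xi,|q'-q|\}$, we have $(q'-q)^2\le2F^2+2\xi|q'-q|$. So the squared Hellinger distance satisfies
\[
\mathsf H^2:=\int(\sqrt{q'}-\sqrt q)^2dz\le\int\frac{(q'-q)^2}{q+q'}\,dz\le2\int\frac{F^2}q\,dz+8\delta.
\]
Minkowski's inequality and Lemma \ref{lem:mask} give
\[
\Big(\E_\theta\int\frac{F^2}q\,dz\Big)^{1/2}\le C\eps\int_\Delta^\infty\Big(\sqrt{\varphi_N(G(t))}+\frac1S\Big)\frac{\Delta\,dt}{t^2}.
\]
For $t\ge\Delta$, the definition of $\Delta$ implies $\sqrt{m\varphi_N(G(t))}\le t/\Delta$. The same quantity is also at most $\sqrt m\le S$. The last integral is therefore at most $(1+\ln S)/\sqrt m+1/S$. It follows that $\E_\theta\mathsf H^2\le C/(S\ln S)$ for every user.

Given $\theta$ and the seed, the messages are independent. Squared Hellinger distance is subadditive over independent messages, and Hellinger distance bounds total variation. So the total variation distance $d(\theta)$ between the two full transcripts has $\E_\theta d(\theta)\le C/\sqrt{\ln S}\le1/4$. For each $\theta$,
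\[
\Pr\nolimits_\theta\{|\hat\theta_n-\theta_n|\ge\Delta/8\}+\Pr\nolimits_{\theta'}\{|\hat\theta_n-\theta'_n|\ge\Delta/8\}\ge1-d(\theta).
\]
Integrate over the $\theta\in[0,1]^N$ for which $\theta'\in[0,1]^N$, a set of volume at least $3/4$. Under the uniform prior, the error on object $n$ is thus at least $\Delta/8$ with probability at least $1/4$. Averaging over the seed and over $n$ gives $\Err(G)\ge\Delta/32$.
\end{proof}

The theorem identifies three regimes, each up to its polylogarithmic factors.

(1) If $N\eps^2\le1$, then $\varphi_N(\alpha)\le e^{1/4}\alpha^2$. The plain groups alone then satisfy Lemma \ref{lem:weights}, so equal weights on the phase reports are optimal.

(2) By Lemma \ref{lem:gamma}, $\varphi_N(\alpha)=\alpha$ holds if $N\ge8\cosh^2(\eps)\,\eps^{-2}\ln(1/\alpha)$, and fails if $N<8\eps^{-2}\ln(1/\alpha)$. Once it holds for all $\alpha\ge1/S$, not knowing the noise levels costs nothing. Indeed, suppose each $\sigma_s$ is disclosed to user $s$ and to the server. The proof above still applies with $\sigma_s$ appended to the message, and with the trivial bound $\int q_t^2/q\le G(t)$ in place of Lemma \ref{lem:mask}.

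(3) Between these regimes, the exponent of $\alpha$ in $\varphi_N(\alpha)$ moves continuously from $2$ to $1$.

\section{Case Studies}\label{sec:cases}

We now evaluate the bounds analytically on specific crowds. In asymptotic statements, $S\to\infty$ and $\delta=0$, while $\eps\to0$ with $\eps=S^{-o(1)}$.

\subsection{Effect of $N$}

Fix $\beta\in(0,1)$ and $\zeta\ge2$. In the \emph{expert crowd}, a user has noise level $\sigma_E=S^{-\zeta}$ with probability $\alpha=S^{-\beta}$, and noise level $\sigma_C=S^{-1}$ otherwise.

\begin{corollary}\label{cor:phase}
Let $N=\lceil8r\eps^{-2}\ln S\rceil$ for a fixed $r>0$, and define
\[
\kappa=\begin{cases}1-2\beta+2r,&r\le\beta/3,\\ 1-(\beta+r)^2/(4r),&\beta/3\le r\le\beta,\\ 1-\beta,&r\ge\beta,\end{cases}
\qquad
r^*(\beta)=\begin{cases}0,&\beta\le\frac12,\\ \beta-\frac12,&\frac12\le\beta\le\frac34,\\ (1-\sqrt{1-\beta})^2,&\beta\ge\frac34.\end{cases}
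\]
For the expert crowd,
\[
\Err(G)=\begin{cases}\sigma_C\,S^{-1/2+o(1)}&\text{if }r<r^*(\beta),\\ \sigma_E\,S^{-\kappa/2+o(1)}&\text{if }r>r^*(\beta).\end{cases}
\]
\end{corollary}

\begin{proof}
Assumption \ref{ass:range} holds because $N=S^{o(1)}$. Take $\tau=\sigma_E/S$. Both arguments of $\Delta_G$ in Theorem \ref{thm:tradeoff} are then $S^{1+o(1)}$. By Lemma \ref{lem:gamma},
\[
\log_S\big(S\varphi_N(\alpha)\big)\to1+\min_{0\le\lambda\le1}(1+\lambda)(r\lambda-\beta)=\kappa.
\]
The minimizer is $(\beta-r)/(2r)$, clipped to $[0,1]$. Solving $\kappa=0$ shows that $\kappa$ has the sign of $r-r^*(\beta)$. Only $t=\sigma_E$ and $t=\sigma_C$ matter in $\Delta_G$. The first is infeasible if $\kappa<0$. If $\kappa>0$, it is feasible and gives the smaller value.
\end{proof}

The curve $r^*$ is the detection boundary for sparse normal mixtures found by Ingster \cite{ingster} and Donoho and Jin \cite{dj}. Below it, the experts do not improve the error exponent, however large $\zeta$ is. Above it they do, and at $r=\beta$ they reach their full value.

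\subsection{Effect of $G$}

\noindent\textsf{\textbf{Exponential Variances}}. In the model of \cite{li}, $G(t)=1-e^{-\lambda_1t^2}\le\lambda_1t^2$. Using $\varphi_N(\alpha)\le\alpha$ on one side and $t=\lambda_1^{-1/2}$ on the other, we get $1\le\sqrt{\lambda_1m}\,\Delta_G(m)\le2$ for $m\ge3$ and $\lambda_1\ge1$. Under Assumption \ref{ass:range}, and for $\eps^2S\ge3\Lambda^{10}$, the optimal error is thus $1/(\eps\sqrt{\lambda_1S})$ up to logarithmic factors, for every $N$. This distribution has too few very accurate users for weighting to change the exponent.

\smallskip\noindent\textsf{\textbf{Power Laws}}. Let $G(t)=\min\{1,(t/\sigma_C)^a\}$ with $0<a\le1$, and let $N$ be as in Corollary \ref{cor:phase}. Since $\varphi_N(\alpha)/\alpha^2$ is nonincreasing, the infimum in $\Delta_G(m)$ is attained where $m\varphi_N(G(t))=1$. Take $\tau=S^{-2-1/a}$ and solve $\kappa=0$ for $\beta$. This gives
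\[
\Err(G)=\sigma_C\,S^{-\beta^*/a+o(1)},\qquad
\beta^*=\begin{cases}\frac12+r,&r\le\frac14,\\ 2\sqrt r-r,&\frac14\le r\le1,\\ 1,&r\ge1.\end{cases}
\]
Here additional objects improve the exponent continuously, until it has doubled.

\subsection{Effect of a Second Round}

\begin{proposition}\label{prop:two}
Consider the expert crowd with $\beta>1/2$ and $N=2\lceil\eps^{-1}\ln S\rceil$. Then $\Err(G)\ge\sigma_CS^{-1/2-o(1)}$. In contrast, an $\eps$-private two-round protocol, in which each user speaks once, has maximum error at most $\sigma_ES^{-(1-\beta)/2+o(1)}$ with probability $1-o(1)$.
\end{proposition}

\begin{proof}
Since $N\eps^2=o(\ln S)$, we have $\varphi_N(\alpha)=\alpha^2S^{o(1)}$. The first claim follows from Theorem \ref{thm:tradeoff}.

For the second, half of the users run Algorithm \ref{alg:main} with $\tau=\sigma_E/S$, and the server publishes the result $\tilde\theta$. With probability $1-o(1)$, all its entries are within $\sigma_C/(2N)$ of the truth. Fix such a $\tilde\theta$.

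The other users form two equal groups, one for each half $P$ of the objects. Each of them counts the number $D$ of objects $n\notin P$ with $|x_n^s-\tilde\theta_n|>\sigma_C/N$. The user sends the phase reports for $P$, and a label that is $1$ with probability $e^{-\eps D}/2$ and blank otherwise. The proof of Theorem \ref{thm:privacy} shows that this is $\eps$-private.

An expert has $D=0$ with probability $1-o(1)$, and so sends $1$ with probability at least $1/4$. For any other user, each reading is within $\sigma_C/N$ of $\tilde\theta_n$ with probability at most $1/N$. Such a user sends $1$ with probability at most $\frac12(e^{-\eps}+1/N)^{N/2}\le2/S$. Hence $\Pr\{\sigma_s=\sigma_E\mid z_s=1\}\ge1/2$.

Take $w_s=\mathbf 1\{z_s=1\}$. With probability $1-o(1)$, both groups have $V\ge c\alpha S$, and so have strength $c\sqrt{\alpha S}$ at scale $\sigma_E$. Lemma \ref{lem:agg} completes the proof.
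\end{proof}

Since $\zeta$ is arbitrary, the ratio of the two errors can exceed any fixed power of $S$.

\subsection{Efficiency}

Each message has $O(N+\Lambda)$ bits. The server counts labels and forms the sums (\ref{eq:agg}), which takes $O(S(N+\Lambda))$ arithmetic operations and does not use the codewords. A user evaluates $M\le S^C$ codewords. One may also skip the conditioning on admissibility, and let a user send the blank label whenever the probabilities in (\ref{eq:label}) sum to more than $1/2$. By Lemma \ref{lem:adm}, this changes the protocol only on a set of seeds of probability at most $\Lambda^4e^{-\Lambda^2/4}$.

\section{Related Work}\label{sec:related}

Private truth discovery has been approached through cryptography \cite{miao} and through local randomization \cite{li,likdd,sun}. The closest works are those of Li et al.\ \cite{li}, whose setting we adopt, and Sun et al.\ \cite{sun}. Both analyze particular mechanisms. We do not use their estimates, and we know of no earlier characterization of the optimal one-round error for unequal, unknown noise levels.

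Without privacy, the problem is known as entangled or heteroskedastic mean estimation \cite{cdkl,cv}. Han, Shetty and Shkrob \cite{hss} give a one-dimensional estimator that competes with an oracle knowing $G$, up to polylogarithmic factors in the sample size. Theorem \ref{thm:tradeoff} is a guarantee of the same kind, in which the users' mechanisms must be optimized as well as the estimator.

Joseph et al.\ \cite{jkmw} solve locally private Gaussian mean estimation up to logarithmic factors, for one object and a common variance. The idea of locating a mean in one round from residues at geometrically decreasing scales comes from their protocol. Our unbiased signs are a standard randomizer \cite{djw}. Separations between interactive and noninteractive local privacy go back to \cite{klnrs}.

The labels combine the exponential mechanism \cite{mt} with selection from a public random list, as used to compress private randomizers \cite{ft,shah}. They also resemble locality-sensitive filters \cite{bdgl}, and private hashing and filtering are studied in \cite{fkm,abs}. What we add is a labeling and weighting rule that attains the optimal exponent for an arbitrary $G$.

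That a private mechanism reveals only $O(N\eps^2)$ information about independent inputs is known from \cite{mmprtv}. Tail versions appear in \cite{rrst}, and with improved constants in \cite{lcz}. Lemma \ref{lem:info} follows the coordinate-by-coordinate approach of this literature. The extremal problem defining $\Gamma$ also arises in bounded-range composition \cite{ddr}, and the minimization over $\lambda$ has the form of Gallager's exponent \cite{gallager}. The new step in the lower bound is Lemma \ref{lem:mask}, which applies such a bound to two users who both measure the same $\theta$.

\section{Conclusions}\label{sec:conclusion}

Under one-round local privacy, a hidden fraction $\alpha$ of accurate users is worth an identified fraction $\varphi_N(\alpha)$. This rule determines the optimal error for an arbitrary distribution of noise levels, and a mechanism based on counting private labels attains it. The thesis of Li et al.\ that weighting survives privacy is correct once there are on the order of $\eps^{-2}\ln S$ objects. With $\eps^{-2}$ objects or fewer, equal weights are essentially as good.

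The bounds match only up to polylogarithmic factors in the number of users. We have not optimized these factors, the constants or the users' running time, so the mechanism is not yet a practical one. Removing the logarithms and allowing non-Gaussian errors remain open.

\appendix

\section{Proof of Lemma \ref{lem:gamma}}\label{app:gamma}

\begin{proof}
We have $\Gamma(\lambda,0)=\Gamma(\lambda,1)=0$. For $0<p<1$, let $\psi(s)=\ln(1-p+pe^{s\eps})$ and $y=\ln(p/(1-p))$. Then $\psi''(s)=\eps^2/(4\cosh^2((y+s\eps)/2))$. Taylor's formula gives
\[
\Gamma(\lambda,p)=\psi(1+\lambda)-(1+\lambda)\psi(1)=\int_0^{1+\lambda}\min\{\lambda s,\ 1+\lambda-s\}\,\psi''(s)\,ds.
\]
The integrand is nonincreasing in $y$ for $y\ge0$, and nondecreasing for $y\le-2\eps$. So the maximum is attained with $y\in[-2,0]$, where $p\in[1/9,1/2]$. The kernel has integral $\lambda(1+\lambda)/2$. The upper bound follows from $\psi''\le\eps^2/4$. The lower bounds follow from taking $y=0$ and from $8\cosh^21<20$.

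The last claim is trivial for $a=0$. For $a>0$, write $\E U=a(1-p+pe^\eps)$ with $p\in[0,1]$. Bounding $u^{1+\lambda}$ by its chord gives $\E U^{1+\lambda}\le a^{1+\lambda}(1-p+pe^{(1+\lambda)\eps})$.
\end{proof}

\section{Proof of Lemma \ref{lem:tune}}\label{app:tune}

\begin{proof}
We first check that $\varphi_h(\alpha)\ge c\varphi_N(\alpha)$. If $h=\lceil20\eps^{-2}\ln S\rceil$, then $h\Gamma(\lambda)\ge\lambda\ln S$, and so $\varphi_h(\alpha)=\alpha$. Otherwise $N-h=\lceil N/\Lambda\rceil\le2(h/\Lambda+1)$. Then $(N-h)\Gamma(\lambda)\le(N-h)\eps^2/4\le11$.

Consider $\Phi(\lambda,p)=(1+\lambda)\ln\alpha+h\Gamma(\lambda,p)$ on $[0,1]\times[1/9,1/2]$. It is continuous and convex in $\lambda$. It is quasi-concave in $p$, because $e^{\Gamma(\lambda,p)/(1+\lambda)}$ is a concave function divided by a positive affine one. Sion's theorem \cite{sion} states that a function with these properties on a product of compact intervals has $\min_\lambda\max_p\Phi=\max_p\min_\lambda\Phi$. So there is a saddle point $(\lambda,p)$. By Lemma \ref{lem:gamma}, its value is $\ln\varphi_h(\alpha)$.

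For this $p$, let $\mathcal L(y)=\alpha e^{\eps y}/(1-p+pe^\eps)^h$, so that $e^{\Phi}=\E\,\mathcal L(K)^{1+\lambda}$. Tilting the law of $K$ by $\mathcal L(K)^{1+\lambda}$ gives $K'\sim\mathrm{Bin}(h,p')$. The log-odds of $p'$ exceed those of $p$ by $(1+\lambda)\eps$, and hence $0\le p'-p\le\eps/2$.

Put $d=\partial_\lambda\Phi=\ln\mathcal L(hp')$. Since $\lambda$ minimizes $\Phi(\cdot,p)$, we have $d\ge0$ if $\lambda=0$, $d=0$ if $0<\lambda<1$, and $d\le0$ if $\lambda=1$. In all three cases,
\begin{equation}\label{eq:slack}
\min\{e^d,e^{2d}\}=e^{(1+\lambda)d}.
\end{equation}
Take $k=hp'-1/\eps$. Then $\eps|k-hp|\le h\eps^2/2+1\le C\Lambda$. The inequality $\omega\le b$ is immediate from (\ref{eq:params}).

Let $\omega'=\Pr\{|K'-hp'|\le1/\eps\}$. The law of $K'$ is unimodal, with a mode within distance $1$ of $hp'$. Starting at the mode, divide the integers on each side into runs of length $\lfloor1/\eps\rfloor$. The first run on each side lies within $1/\eps$ of $hp'$, so every run has probability at most $\omega'$. By Chebyshev's inequality, $C(1+\eps\sqrt h)$ runs carry probability at least $3/4$. Thus $\omega'\ge c/\sqrt{\ln S}$.

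On the window $[k,k+2/\eps]$ we have $\mathcal L\le e^{d+1}$. Undoing the tilt gives
\begin{equation}\label{eq:untilt}
\omega\ge e^{-2}\,\omega'\,e^{\Phi-(1+\lambda)d}.
\end{equation}
The quantity $(1+\lambda)d-\Phi$ is the Kullback--Leibler divergence of $K'$ from $K$. It is at most $h(p'-p)^2/(p(1-p))\le C\ln S$, which proves $\omega\ge S^{-C}$.

Finally, $b\le\E e^{\eps(K-k)}=\alpha/\mathcal L(k)=\alpha e^{1-d}$. By (\ref{eq:slack}), this gives $\min\{\alpha/b,(\alpha/b)^2\}\ge e^{-2}e^{(1+\lambda)d}$. Multiplying by (\ref{eq:untilt}) proves the last claim.
\end{proof}

\section{Proof of Lemma \ref{lem:info}}\label{app:info}

\begin{proof}
Write $L=\prod_nL_n$, where $L_n=f(Z\mid X_{\le n})/f(Z\mid X_{<n})$. Fix $(Z,X_{<n})$. Let $U$ and $U'$ be the values of $L_n$ when $X_n$ is replaced by two independent draws from its prior, and let $\tilde\E$ average over these draws. Then $\tilde\E U=1$. By Bayes' rule, every function $\psi\ge0$ satisfies
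\[
\E[\psi(L_n)\mid Z,X_{<n}]=\tilde\E[U\psi(U)].
\]
Put $d_n=\tilde\E(U-e^\eps U')_+$, a function of $(Z,X_{<n})$. Averaging over the independent entries $X_{>n}$ preserves privacy in the $n$-th entry, so $\E d_n\le\delta$.

Let $\mathcal G_n$ be the event that $d_n\le N^{-2}$ and $L_n\le6$. Since $6\ge2e^\eps$, Jensen's inequality gives
\[
\tilde\E[U\mathbf 1\{U>6\}]\le2\tilde\E(U-e^\eps)_+\le2d_n.
\]
With Markov's inequality, $\mathcal G_n$ fails with probability at most $(N^2+2)\delta$. So all the $\mathcal G_n$ hold except with probability $3N^3\delta$.

Suppose that $d_n\le N^{-2}$, and let $a$ be a quantile of $U$ of order $1/(2N)$. Markov's inequality gives $a\le2$, and so $\tilde\E(a-U)_+\le1/N$. Restricting to $U'\le a$ in the definition of $d_n$ gives $\tilde\E(U-e^\eps a)_+\le2Nd_n\le2/N$. Let $\hat U$ be $U$ clipped to $[a,e^\eps a]\subseteq[0,6]$. Then $\tilde\E|U-\hat U|\le3/N$.

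For $\lambda\in[0,1]$, the function $u^{1+\lambda}$ is $12$-Lipschitz on $[0,6]$. Lemma \ref{lem:gamma}, applied to $\hat U$, now gives
\[
\E[L_n^\lambda\mathbf 1_{\mathcal G_n}\mid Z,X_{<n}]\le e^{\Gamma(\lambda)}(1+3/N)^2+36/N\le e^{\Gamma(\lambda)+42/N}.
\]
If $d_n>N^{-2}$, the left side is zero. Iterating from $n=N$ down to $n=1$ yields $\E[L^\lambda\prod_n\mathbf 1_{\mathcal G_n}]\le e^{42}e^{N\Gamma(\lambda)}$. Since $\min\{1,\alpha L\}\le(\alpha L)^\lambda$,
\[
\alpha\,\E\min\{1,\alpha L\}\le e^{42}\alpha^{1+\lambda}e^{N\Gamma(\lambda)}+3N^3\delta.
\]
Minimizing over $\lambda$ proves the lemma.
\end{proof}

\end{document}
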